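# REDRAWING THE SIMULATIONS IN A BAYESIAN ESTIMATOR WITH UNKNOWN TRANSITION DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian estimation of a scalar parameter from $N$ observations of a Markov chain whose transition density is replaced by a Gaussian kernel estimate. The same $n$ simulated paths serve all the observations. We ask what changes when these paths are redrawn for each parameter value instead of being frozen. We assume that $N/n\to\lambda\in(0,1)$ and that the bandwidth has order $N^{-\alpha}$ with $0<\alpha<1/4$, together with mixing, smoothness, identifiability and weak error conditions. We prove that both posteriors are asymptotically normal, and that redrawing replaces the Fisher information by a resolvent expression determined by the simulated flow. Redrawing removes at least half of the asymptotic variance caused by simulation, and the variance of the estimator stays below $9/8$ of the Cramér–Rao bound. When the weak error is negligible, credible intervals cover at least at their nominal level with redrawn paths, and at most at that level with frozen paths. For scalar diffusions with unit noise and smooth dissipative drift, the two procedures always differ strictly in variance.

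## 1. Introduction

Let $Y_0,\dots,Y_N$ be observations of a stationary Markov chain with transition density $p_{\theta_0}$, and let $\pi$ be a prior density. Suppose that $p_\theta$ is unknown, but that a transition from $y$ can be simulated approximately as $X_N^y(\theta,\omega)$. For a diffusion, $\omega$ is a Brownian path. Kohatsu-Higa, Vayatis and Yasuda [8] approximate the posterior expectation of a function $f$ by

$$\hat E_N[f]=\frac{\int f\hat L\,\pi\,d\theta}{\int \hat L\,\pi\,d\theta},\qquad \hat L(\theta)=\prod_{j=1}^N\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_N^{Y_{j-1}}(\theta,\omega_i)-Y_j}{h}\Big). \tag{1}$$

They obtain the almost sure rate $N^{-1/2+\varepsilon}$ under a tuning which, for $h=N^{-\alpha}$, takes $n$ larger than $N^{1+8\alpha}$.

The paths $\omega_1,\dots,\omega_n$ in (1) are shared between the observations, and also between the values of $\theta$. The second kind of sharing is a choice. Suppose that the integrals in (1) are computed by Monte Carlo, with new paths for each sampled $\theta$. By the law of large numbers, this computation converges to

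$$\tilde E_N[f]=\frac{\int f\tilde L\,\pi\,d\theta}{\int \tilde L\,\pi\,d\theta},\qquad \tilde L(\theta)=E\big[\hat L(\theta)\mid Y_0,\dots,Y_N\big]. \tag{2}$$

The same posterior is the target of a pseudo-marginal Metropolis–Hastings algorithm run with $\hat L$ (Andrieu and Roberts [1]). We call (1) the *frozen* estimator and (2) the *redrawn* estimator. The factors of $\hat L$ are dependent, so the expectation in (2) does not remove the effect of the simulation. Our question is what effect remains, and which estimator is better.

Kernel likelihoods go back to Diggle and Gratton [4]. With frozen draws and sufficiently many simulations, their maximizers were shown to be efficient by Fermanian and Salanié [6] and by Kristensen and Shin [9]. It is known from Lee [11] and from Armstrong, Gallant, Hong and Li [2] that sharing frozen draws between observations adds a variance of order $1/n$. Our result for (1) has that familiar form, and we prove it for the sake of comparison.

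Averaged likelihoods of the type (2) were studied by Drovandi, Pettitt and Lee [5] for fixed data and $n\to\infty$. Frazier, Knoblauch, Jewson and Drovandi [7] obtain concentration rates for posteriors built on estimated losses, and these rates single out $n\asymp N$ as the critical scale. Lee, Tiberi and Zanella [10] observe that a product with shared draws is biased, and they construct an unbiased substitute. We do not know of a previous limit law for (2) at the critical scale.

We find that the score $s$ of the model is replaced by $(1+\lambda AA^*)^{-1}s$, where $\lambda=\lim N/n$ and $A$ is the conditional expectation of a functional of the path given one transition. As a consequence, the variance added by the simulation is $O(\lambda^2)$ for (2), whereas it is proportional to $\lambda$ for (1).

These results need $0<\lambda<1$, $\alpha<1/4$ and the regularity conditions of Assumption 2.1. Convergence is in probability or in law. The estimators are compared at equal $n$. We do not study the cost of the averaging in (2), which may be large.

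**Idea of the Proof.** The derivative of $\ln\tilde L$ is an expectation under the law of the paths tilted by $\hat L$. We first bound the relative entropy of this law, which allows us to linearize the derivative in the empirical measure of the paths.

The entropy bound is too rough to evaluate the linear term. For this we view each observation as choosing one path, and use the fact that a path chosen by no observation keeps its original law. This is an argument of the cavity type used in statistical mechanics. It gives a linear equation whose solution is the resolvent above. The Laplace method then finishes the proof.

Section 2 states the main result and Section 3 treats diffusions. Section 4 deduces the main result from Proposition 4.1. Section 5 studies the tilted law, and Section 6 proves Proposition 4.1. The Appendix proves a non-degeneracy property of diffusions.

## 2. Framework and Main Result

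**Notation.** We write $\nu F$ for $\int F\,d\nu$ and $|u|$ for the maximum norm. The constants $c,C>0$ may change from line to line. We write $a_N\preceq b_N$ if $a_N=O(N^\varepsilon b_N)$ for every $\varepsilon>0$.

### 2.1. Framework

Let $\Theta$ be a compact interval with $\theta_0$ in its interior.

**(i). (Observations)** The chain is real valued, with transition density $p=p_{\theta_0}$ and stationary law $\mu$. The pairs $U_j=(Y_{j-1},Y_j)$ have law $P$ and empirical measure $P_N$. We write $u=(y,z)$ and $P_\theta(du)=\mu(dy)p_\theta(y,z)dz$. The score is $s=\partial_\theta\ln p_\theta|_{\theta_0}$, and $I=Ps^2$.

**(ii). (Paths)** The paths $\omega_1,\dots,\omega_n$ are i.i.d. with law $\gamma$ and are independent of the data. Their joint law is $\gamma^n$ and their empirical measure is $\gamma_n$. We also fix a measurable exact simulator $X^y(\omega)$ at $\theta_0$, so that $X^y$ has density $p(y,\cdot)$.

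**(iii). (Kernel estimate)** With $K$ the standard Gaussian density, set
$$k_\theta(u,\omega)=\frac1hK\Big(\frac{X_N^y(\theta,\omega)-z}{h}\Big),\qquad \hat p_\theta(u)=\gamma_nk_\theta(u,\cdot),\qquad \bar p_\theta(u)=\gamma k_\theta(u,\cdot).$$

**(iv). (Posteriors)** The laws $\hat\Pi_N$ and $\tilde\Pi_N$ have densities proportional to $\pi\hat L$ and $\pi\tilde L$. In [8] the likelihood also contains the stationary density of $Y_0$. If that factor is positive and continuous in $\theta$, it can be absorbed in $\pi$ without changing anything below.

**(v). (Operators)** Define the contraction $A:L^2(\gamma)\to L^2(P)$ and its adjoint by
$$Ag(y,z)=\gamma[g\mid X^y=z],\qquad A^*f(\omega)=\int f(y,X^y(\omega))\,\mu(dy).$$
In semiparametric terms, $A$ is the score operator for the law of the path. It depends on the random map $y\mapsto X^y$, and not only on $p$.

### 2.2. The Limit Theorem

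**Assumption 2.1.**

*(1). (Observations) $Y$ is strongly mixing with coefficients $O(l^{-2})$ at lag $l$, and $Y_0$ has all moments.*

*(2). (Prior) $\pi$ is continuous and positive.*

*(3). (Log-density) $p_\theta>0$ is $C^2$ in $\theta$, and $|\partial_\theta^l\ln p_\theta(u)|\le C(1+|u|)^C$ for $l=1,2$.*

*(4). (Identifiability) $I>0$, and $P_\theta\ne P$ for $\theta\neq\theta_0$.*

*(5). (Simulator) $X_N^y(\theta,\omega)$ is $C^1$ in $(y,\theta)$. For each $r\ge1$ there is $C$ such that, for all $N$ and $R$,*
$$\gamma\sup_{|y|\le R,\ \theta\in\Theta}\big(|X_N^y|+|\partial_yX_N^y|+|\partial_\theta X_N^y|\big)^r\le C(1+R)^C.$$
*Moreover, $(X_N^y(\theta_0,\omega)-X^y(\omega))/h\to0$ in $\mu\otimes\gamma$-probability.*

*(6). (Tuning) $N/n\to\lambda\in(0,1)$ and $h\asymp N^{-\alpha}$ with $0<\alpha<\frac14$. For some $\beta\in(\frac14+\frac\alpha2,1]$ and all $\theta,u$,*
$$|\bar p_\theta-p_\theta|(u)+|\partial_\theta\bar p_\theta-\partial_\theta p_\theta|(u)\le C(1+|u|)^C\big(N^{-\beta}p_\theta(u)+N^{-3}\big).$$

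Define
$$w=(1+\lambda AA^*)^{-1}s,\qquad I_\lambda=P(sw),\qquad \tilde\sigma^2=\frac{Pw^2}{I_\lambda^2},\qquad \hat\sigma^2=\frac{I+\lambda\,\gamma(A^*s)^2}{I^2}.$$

**Theorem 2.2.** *Under Assumption 2.1, there are deterministic biases with $|\tilde e_N|+|\hat e_N|\preceq N^{-\beta}$ such that the following holds for every $f\in C^1(\Theta)$.*

*(i). (Redrawn paths) Set $\tilde\theta_N=\theta_0+\tilde e_N+P_Nw/I_\lambda$. Then*
$$\big\|\tilde\Pi_N-\mathcal N\big(\tilde\theta_N,(NI_\lambda)^{-1}\big)\big\|_{TV}=o_P(1),\qquad \tilde E_N[f]=f(\tilde\theta_N)+o_P(N^{-1/2}),$$
*and $\sqrt N(\tilde\theta_N-\theta_0-\tilde e_N)\Rightarrow\mathcal N(0,\tilde\sigma^2)$.*

*(ii). (Frozen paths) Set $\hat\theta_N=\theta_0+\hat e_N+(P_Ns-\gamma_nA^*s)/I$. Then*
$$\big\|\hat\Pi_N-\mathcal N\big(\hat\theta_N,(NI)^{-1}\big)\big\|_{TV}=o_P(1),\qquad \hat E_N[f]=f(\hat\theta_N)+o_P(N^{-1/2}),$$
*and $\sqrt N(\hat\theta_N-\theta_0-\hat e_N)\Rightarrow\mathcal N(0,\hat\sigma^2)$.*

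**Corollary 2.3.** *Under Assumption 2.1,*
$$\frac1I\le\tilde\sigma^2\le\frac1{I_\lambda}\le\hat\sigma^2,\qquad \tilde\sigma^2-\frac1I\le\min\Big\{\frac{\lambda}{1+\lambda}\Big(\hat\sigma^2-\frac1I\Big),\ \frac{\lambda^2}{4(1+\lambda)I}\Big\}.$$
*If $\beta>1/2$, the limiting coverage of equal-tailed credible intervals is at least nominal for $\tilde\Pi_N$ and at most nominal for $\hat\Pi_N$. If $A^*s\ne0$, the inequality $\tilde\sigma^2\le1/I_\lambda$ and both coverage inequalities are strict.*

**Remark 2.4.** Suppose that the observations are independent and the simulator ignores $y$. Then $AA^*s=s$, so $\tilde\sigma^2=1/I$ and $\hat\sigma^2=1/I_\lambda=(1+\lambda)/I$. When $\beta>1/2$, the redrawn estimator is therefore efficient, and its posterior has the same limit as if the exact likelihood were raised to the power $n/(n+N)$.

## 3. The Diffusion Case

Let the data be observations, at spacing $\Delta$, of the stationary solution of $dX_r=b(\theta_0,X_r)dr+dW_r$. Let $\gamma$ be Wiener measure, and let $X^y$ be the solution at time $\Delta$ started from $y$.

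For $\eta\in\{0,h^2\}$, we obtain $X_N^y$ by running $m$ Euler steps up to time $\Delta-\eta$ and then applying $x\mapsto x+\eta b(\theta,x)$. The choice $\eta=0$ is the scheme of [8]. For $\eta=h^2$ the kernel supplies the noise of a final Euler step, as in Pedersen [12].

**Theorem 3.1.** *Suppose that $b$ is smooth, that all its partial derivatives involving $x$ are bounded, and that $xb(\theta_0,x)\le C-cx^2$. Assume (2) and (4) of Assumption 2.1, $N/n\to\lambda\in(0,1)$, $h\asymp N^{-\alpha}$ and $m\ge N^8$. Then Assumption 2.1 holds in each of the following cases:*

*(a) $\eta=0$ and $\frac16<\alpha<\frac14$, with $\beta=2\alpha$;*

*(b) $\eta=h^2$ and $\frac18<\alpha<\frac14$, with $\beta=4\alpha>\frac12$.*

*Moreover, $A^*s\neq0$.*

Both cases include the usual bandwidth $n^{-1/5}$. We have not tried to optimize $m$.

*Proof.* The stationary density has Gaussian tails, and the process is exponentially mixing (Veretennikov [13]). This gives Assumption 2.1 (1).

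Let $B$ be a standard Brownian bridge. By the formula of Dacunha-Castelle and Florens-Zmirou [3], the transition density at time $r$ is
$$\frac1{\sqrt r}K\Big(\frac{z-y}{\sqrt r}\Big)e^{\int_y^zb}\,Ee^{-\Psi},\qquad \Psi=\frac r2\int_0^1(b^2+\partial_xb)\big(\theta,\,y+(z-y)v+\sqrt rB_v\big)dv.$$
For $r\in[\Delta/2,\Delta]$ we have $\Psi\ge-C$ and $E\Psi\le C(1+|u|^2)$. Hence $e^{-\Psi}/Ee^{-\Psi}\le e^{C(1+|u|^2)}$. Since $\|B\|_\infty$ has Gaussian tails, its moments under this tilted law are polynomially bounded in $u$. Each derivative of $\Psi$ is polynomially bounded in $(u,\|B\|_\infty)$. Therefore every derivative of the log-density in $(\theta,r,z)$ is polynomially bounded, which gives Assumption 2.1 (3). Because the density integrates to one in $z$, it is polynomially bounded as well.

We realize the scheme as the Euler scheme on $[0,\Delta]$ for
$$dX=(1-\eta/\Delta)\,b\,dr+(1-\eta/\Delta)^{1/2}dW.$$
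Gronwall's lemma bounds $X_N^y$ and its first derivatives by $C(1+|y|+\|W\|_\infty)$. It bounds the $L^2$ discretization error of $(X_N^y,\partial_\theta X_N^y)$ by $C(1+|y|)^Cm^{-1/2}$, and the effect of $\eta$ by $C\eta(1+|y|+\|W\|_\infty)$. This gives Assumption 2.1 (5).

Discretization changes $\bar p_\theta$ and $\partial_\theta\bar p_\theta$ by at most $C(1+|y|)^Ch^{-3}m^{-1/2}$. So it suffices to check Assumption 2.1 (6) without discretization. In that case $\bar p_\theta(y,z)=E\varrho_\eta(z+h\zeta)$, where $\zeta$ is standard normal and $\varrho_\eta$ is the density of $X_{\Delta-\eta}+\eta b(\theta,X_{\Delta-\eta})$. The derivatives of $\ln\varrho_\eta$ in $(\eta,\theta,z)$ are polynomially bounded. The forward equation gives
$$\partial_\eta\varrho_\eta|_{\eta=0}=-\tfrac12\partial_z^2p_\theta.$$

Let $|u|\le N^c$ with $c$ small. The event $|\zeta|>\ln N$ contributes $O(N^{-3})$. Off this event, the values of $\varrho$ entering Taylor's formula are at most $2p_\theta(u)$, and odd powers of $\zeta$ have mean zero. Thus
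$$\bar p_\theta=p_\theta+\tfrac12(h^2-\eta)\partial_z^2p_\theta+O\big(h^4(1+|u|)^Cp_\theta+N^{-3}\big),$$
and the same argument applies to $\partial_\theta\bar p_\theta$. For $|u|>N^c$, the required bound holds after enlarging $C$, since its left side is at most $Ch^{-2}(1+|u|)^C$.

The last assertion is proved in the Appendix. □

For example, let $b(\theta,x)=-\theta x$ and $\xi=z-e^{-\theta_0\Delta}y$. The score is $s_0+s_1$, where $s_0$ is a multiple of $y\xi$ and $s_1$ is a multiple of $\xi^2-P\xi^2$. Here $A^*s_0=0$ and $AA^*s_1=s_1$, so $w=s_0+s_1/(1+\lambda)$. Redrawing discounts exactly the part of the score that a fluctuation of the simulated noise could imitate.

## 4. Proof of Theorem 2.2

Let $(\mathcal L,D_N,I_*)$ denote either of the triples
$$\big(\tilde L,\ \sqrt NP_Nw,\ I_\lambda\big),\qquad \big(\hat L,\ \sqrt N(P_Ns-\gamma_nA^*s),\ I\big).$$
Set $\Theta_N=\{|\theta-\theta_0|\le N^{-1/4}\}$. The following proposition is proved in Section 6.

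**Proposition 4.1.** *Under Assumption 2.1:*

*(i). $E[w(U_1)\mid Y_0]=E[s(U_1)\mid Y_0]=0$. There is a deterministic $\theta_N$ with $|\theta_N-\theta_0|\preceq N^{-\beta}$ such that, uniformly over $\theta_N+v/\sqrt N\in\Theta_N$,*
$$\ln\frac{\mathcal L(\theta_N+v/\sqrt N)}{\mathcal L(\theta_N)}=vD_N-\frac{I_*v^2}2+o_P(1)(1+v^2).$$

*(ii). With probability tending to one, $\int_{\Theta\setminus\Theta_N}\mathcal L\,d\theta\le e^{-c\sqrt N}\mathcal L(\theta_0)$.*

*Proof of Theorem 2.2.* The central limit theorem for stationary ergodic martingale differences applies to $P_Nw$ and $P_Ns$. The average $\gamma_nA^*s$ is independent of the data and has mean $Ps=0$. This gives the stated limit laws for $D_N/I_*$.

By Proposition 4.1 (i), $\mathcal L(\theta_0)/\mathcal L(\theta_N)=O_P(1)$. Hence, by (ii),
$$N\int_{\Theta\setminus\Theta_N}\frac{\mathcal L(\theta)}{\mathcal L(\theta_N)}\,d\theta=o_P(1).$$
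On $\Theta_N$ we use (i), the continuity of $\pi$ and dominated convergence. It follows that the posterior density of $v$ differs from the $\mathcal N(D_N/I_*,1/I_*)$ density by $o_P(1)$ in $L^1((1+|v|)dv)$. This proves the total variation statements, with bias $\theta_N-\theta_0$. It also proves the statements on $f$, because $f'$ is bounded and uniformly continuous. □

*Proof of Corollary 2.3.* Let $x\in[0,1]$ be distributed according to the spectral measure of $AA^*$ at $s/\sqrt I$. Put $\xi=1/(1+\lambda x)$, which lies in $[a,1]$ with $a=1/(1+\lambda)$. Then
$$I\tilde\sigma^2=\frac{E\xi^2}{(E\xi)^2},\qquad \frac I{I_\lambda}=\frac1{E\xi},\qquad I\hat\sigma^2=E\frac1\xi.$$
The chain of inequalities follows from Jensen's inequality and $\xi^2\le\xi$. We have $E\xi^2=E\xi$ only if $A^*s=0$.

Since $(1-\xi)(\xi-a)\ge0$, the usual proof of Kantorovich's inequality gives
$$I\tilde\sigma^2-1\le\Big(\frac1{E\xi}-1\Big)\Big(1-\frac a{E\xi}\Big).$$
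The right side is at most $(1-a)(I\hat\sigma^2-1)$, and also at most $(1-a)^2/(4a)$. These are the two stated bounds.

If $\beta>1/2$, the biases are $o(N^{-1/2})$. Coverage is then determined by comparing the sampling variances $\tilde\sigma^2,\hat\sigma^2$ with the posterior variances $1/I_\lambda,1/I$. □

## 5. The Paths under the Tilted Law

### 5.1. Preliminaries

In this section $N$ is large, and all estimates are uniform in $\theta\in\Theta_N$. We often omit $\theta$. Put
$$t=\theta-\theta_0,\qquad \delta=N^{-\beta},\qquad \lambda_N=\frac Nn,\qquad \rho^2=\frac1{Nh}+\delta^2+t^2.$$

Let $\nu_\theta$ be the probability measure $\mu(dy)\gamma(d\omega)k_\theta(u,\omega)dz$, and let $\bar P_\theta$ be its marginal in $u$. Denote by $A_\theta$ and $A_\theta^*$ the conditional expectations under $\nu_\theta$ given $u$ and given $\omega$, respectively. Set
$$\psi=\partial_\theta\ln k_\theta=h^{-2}(z-X_N^y)\,\partial_\theta X_N^y,\qquad \bar s_\theta=\partial_\theta\ln\bar p_\theta.$$
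Then $A_\theta\psi=\bar s_\theta$, $\int k\psi\,dz=0$, and $\|\psi\|_{L^r(\nu_\theta)}\le C_r/h$ for every $r$.

By the moment assumptions, we can choose $\ell$ with $\ln^2N\le\ell\preceq1$ such that $\{|u|>\ell\}$ has mass at most $N^{-2}$ under $P$ and under every $\bar P_\theta$. Let
$$T=\{|u|\le\ell,\ p(u)\ge N^{-2}\}.$$
Assumption 2.1 (3) and (6) give
$$\Big|\frac{\bar p_\theta}p-1\Big|+\Big|\frac{\partial_\theta\bar p_\theta}p-s\Big|+|\bar s_\theta-s|\preceq\delta+|t|\ \text{ on }T,\qquad (P+\bar P_\theta)(T^c)\preceq N^{-2}. \tag{3}$$
In particular, $1/2\le\bar p/p\le2$ on $T$. The event that all $U_j$ lie in $T$ has probability tending to one. We work on this event, and $E_T$ denotes expectation over the data restricted to it.

A subscript $j$ denotes evaluation at $U_j$. Define
$$\tau=\frac{\ell}{nh},\qquad q=\bar p\vee\tau,\qquad \kappa=\frac{1_Tk}q,\qquad \Lambda(\omega)=P_N\kappa(\cdot,\omega),$$
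$$r_j=\frac{\hat p_j}{q_j},\qquad S=\sum_j\frac\tau{q_j},\qquad \Phi=\sum_j(1-\sqrt{r_j})^2.$$
The sum $S$ bounds both $\#\{j:\bar p_j<\tau\}$ and $\sum_j(nhq_j)^{-1}$. Since $P(1_T/q)\le4\ell$, we have $E_TS\preceq N\rho^2$.

The tilted law is $G=(\hat L/\tilde L)\gamma^n$. Introduce the weights and weighted averages
$$a_{ji}=\frac{k_j(\omega_i)}{n\hat p_j},\qquad \langle F\rangle=\frac1N\sum_{j,i}a_{ji}F(U_j,\omega_i).$$
Then $\sum_ia_{ji}=1$, and
$$N^{-1}\partial_\theta\ln\hat L=\langle\psi\rangle,\qquad N^{-1}\partial_\theta\ln\tilde L=G\langle\psi\rangle. \tag{4}$$

Below, $\Gamma$ denotes either $G$ or $\gamma^n$, and $H$ is its relative entropy with respect to $\gamma^n$. We use the entropy inequality $\Gamma F\le H+\ln\gamma^ne^F$. For a function $F$ of one path, possibly depending on the data, it gives
$$\begin{aligned}\Gamma\gamma_nF&\le H/n+\gamma F+\gamma(F^2e^{|F|}),\\ \Gamma|\gamma_nF|&\le (H+1)/n+\gamma(F^2e^{|F|})\qquad\text{if }\gamma F=0.\end{aligned} \tag{5}$$

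**Lemma 5.1.** *Let $\chi(u,\omega)$ be deterministic with $|\chi|\le1$, and let $F=P_N(\kappa\chi)-A_\theta^*\chi$. For each fixed $C$,*
$$E\gamma(F^2e^{C|F|})\preceq\rho^2,\qquad E\gamma(e^{C\Lambda}1_{\Lambda>5})=O(N^{-1}).$$
*In particular, the first bound holds for $F=\Lambda-1$.*

*Proof.* For fixed $\omega$, split $F$ into three terms.

- The first is the average of the martingale differences of $\kappa_j\chi_j$. Since $k\le1/h$, its mean square under $E\gamma$ is at most $P(1_T/q)/(Nh)\preceq\rho^2$.
- The second is the average over $y=Y_{j-1}$ of $\int k\chi\,(1_Tp/q-1)dz$. Its mean square is at most $\bar P_\theta(1_Tp/q-1)^2$. This is $\preceq\rho^2$ by (3) and the bound $\bar P_\theta(T\cap\{\bar p<\tau\})\le2\ell\tau$.
- The third is the centered average of the bounded function $y\mapsto\int k\chi\,dz$. Its variance is $O(1/N)$ by mixing.

Next, $\ell\kappa_j/n\le1$ and $E[\kappa_j\mid Y_{j-1}]\le2$. Successive conditioning gives $Ee^{\lambda_N\ell\Lambda}\le e^{4\lambda_N\ell}$. Hence $E[e^{C\Lambda}1_{\Lambda>5}]=O(e^{-\lambda_N\ell})$. Since $|F|\le\Lambda+1$, both claims follow. □

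### 5.2. Unused paths and the entropy

For $J\subset\{1,\dots,N\}$ set $Z(J)=\gamma^n\prod_{j\in J}\hat p_j$.

**Lemma 5.2.** *For $j\notin J$, we have $Z(J\cup\{j\})\ge(1-\lambda_N)\bar p_jZ(J)$. For deterministic $F\ge0$,*
$$E_TG\langle F\rangle\le C\,\gamma\sup_{|y|\le\ell}\int kF\,dz.$$

*Proof.* Expand $Z(J)$ as a sum over the assignments of a path to each index in $J$. Every assignment leaves at least $n-N$ paths unused. Assigning one of these to $j$ produces the factor $\bar p_j/n$. This proves the first claim.

By symmetry,
$$G\sum_ia_{ji}F(U_j,\omega_i)=\tilde L^{-1}\gamma^n\Big[k_j(\omega_1)F(U_j,\omega_1)\prod_{l\ne j}\hat p_l\Big].$$
Separate the summand $k_l(\omega_1)/n$ from each $\hat p_l$ and expand. If this summand is chosen exactly for $l\in J$, the other factors do not involve $\omega_1$, and their product has expectation at most $Z((J\cup\{j\})^c)$. By the first claim, the sum over $J$ is at most
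$$n\,\gamma\Big[x_jF(U_j,\cdot)\prod_{l\ne j}(1+x_l)\Big],\qquad x_l=\frac{1_T(U_l)k_l}{(n-N)\bar p_l}.$$
For fixed $\omega$, we have $E[x_l\mid Y_{l-1}]\le2/(n-N)$ and
$$E[x_jF(U_j,\omega)\mid Y_{j-1}]\le\frac2{n-N}\sup_{|y|\le\ell}\int kF\,dz.$$
Successive conditioning concludes the proof. □

**Lemma 5.3.** *For both choices of $\Gamma$, $E_T[H+\Gamma\Phi]\preceq N\rho^2$.*

*Proof.* Let $J=\{j:\bar p_j\ge\tau\}$. For $j\in J$, the variable $r_j$ has mean one and variance at most $(nhq_j)^{-1}$ under $\gamma^n$. For $j\notin J$, its mean is at most one. Hence $\gamma^n\Phi\le2S$, which settles the case $\Gamma=\gamma^n$.

For $\Gamma=G$, we first bound $\tilde L$ from below. By Chernoff's inequality, the event $\{r_j\ge1/2\text{ for all }j\in J\}$ has $\gamma^n$-probability at least $1-Ne^{-\ell/8}$. On this event, $\ln r_j\ge(r_j-1)-(r_j-1)^2$ for $j\in J$. Apply Jensen's inequality conditionally on the event, and bound the conditional means of $r_j-1$ by the Cauchy–Schwarz inequality. We get
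$$\ln Z(J)\ge\sum_{j\in J}\ln q_j-1-2S.$$
We add the remaining indices by Lemma 5.2, using $\bar p_j\ge N^{-2}/2$. This gives
$$\ln\tilde L\ge\sum_j\ln q_j-1-CS\ln N.$$

Now $H=G\ln\hat L-\ln\tilde L$, and $\ln r\le r-1-(1-\sqrt r)^2$. Since $\sum_j(r_j-1)=N\gamma_n(\Lambda-1)$,
$$H+G\Phi\le NG\gamma_n(\Lambda-1)+1+CS\ln N.$$
Apply (5) to $2\lambda_N(\Lambda-1)$ and use $\gamma\Lambda\le1$. The first term on the right is then at most
$$H/2+2n\gamma\big((\Lambda-1)^2e^{2|\Lambda-1|}\big).$$
As $H$ is finite, Lemma 5.1 concludes the proof. □

Together with (5), the lemma shows that for deterministic $F(\omega)$ with $|F|\le C$,
$$E_T\Gamma|(\gamma_n-\gamma)F|\preceq\rho^2+\gamma F^2. \tag{6}$$

### 5.3. Linearization

**Lemma 5.4.** *For deterministic $\chi(u,\omega)$ with $|\chi|\le1$,*
$$E_T\Gamma\big|\langle\chi\rangle-P_NA_\theta\chi-\gamma_nA_\theta^*(\chi-A_\theta\chi)\big|\preceq\rho^2.$$

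*Proof.* Replacing $\chi$ by $(\chi-A_\theta\chi)/2$, we may assume that $A_\theta\chi=0$. Put $B_j=\gamma_n(\kappa_j\chi_j)$, so that $\langle\chi\rangle=N^{-1}\sum_jB_j/r_j$ and $|B_j|\le r_j$. By (5) and Lemmas 5.1 and 5.3,
$$E_T\Gamma\Big|N^{-1}\sum_jB_j-\gamma_nA_\theta^*\chi\Big|\preceq\rho^2.$$
Let $\varphi(x)=\ln\cosh(x/10)$. This function is Lipschitz and comparable to $x^2\wedge|x|$. Treating $|r_j-1|\ge1/2$ and $|r_j-1|<1/2$ separately, we find
$$|B_j/r_j-B_j|\le C(1-\sqrt{r_j})^2+C\varphi(B_j).$$
It therefore remains to prove that $E_T\Gamma\sum_j\varphi(B_j)\preceq N\rho^2$.

Let $\xi_j$ be $\kappa_j\chi_j1_{\Lambda\le5}$ minus its $\gamma$-mean. Then
$$\sum_j|B_j-\gamma_n\xi_j|\le N(\gamma_n+\gamma)(\Lambda1_{\Lambda>5}).$$
By (5) and the same two lemmas, the right side has expectation $\preceq N\rho^2$. So we may replace $B_j$ by $\gamma_n\xi_j$.

Let $\epsilon_j$ be independent random signs. The function $(10n)^{-1}\sum_j\epsilon_j\xi_j$ is $\gamma$-centered and bounded by one. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
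$$\gamma^ne^{\sum_j\varphi(\gamma_n\xi_j)}=E_\epsilon\Big(\gamma e^{\sum_j\epsilon_j\xi_j/(10n)}\Big)^n\le E_\epsilon e^{\epsilon^\top\Sigma\epsilon},\qquad \Sigma_{jl}=\frac{\gamma(\xi_j\xi_l)}{100n}.$$
Here $\operatorname{tr}\Sigma\le S$. Also $\|\Sigma\|\le1/20$, because $(\sum_jx_j\kappa_j\chi_j)^2\le N\Lambda\sum_jx_j^2\kappa_j$ and $\gamma\kappa_j\le1$.

Write $e^{\epsilon^\top\Sigma\epsilon}=Ee^{\sqrt2\,\zeta^\top\Sigma^{1/2}\epsilon}$ with $\zeta$ a standard Gaussian vector, and average over the signs first. This gives
$$E_\epsilon e^{\epsilon^\top\Sigma\epsilon}\le\det(1-2\Sigma)^{-1/2}\le e^{2S}.$$
By the entropy inequality, $\Gamma\sum_j\varphi(\gamma_n\xi_j)\le H+2S$, which suffices. □

### 5.4. The resolvent equation

**Lemma 5.5.** *For deterministic $g(\omega)$ with $|g|\le1$ and $\gamma g=0$,*
$$E_T\big|G\gamma_n(g+\lambda_NA_\theta^*A_\theta g)-\lambda_NP_NA_\theta g\big|\preceq\rho^2.$$

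*Proof.* The product $\hat L\prod_j(1-a_{ji})$ does not depend on $\omega_i$. Hence we have the exact identity
$$G\Big[g(\omega_i)\prod_j(1-a_{ji})\Big]=0. \tag{7}$$
Put $a_i=\sum_ja_{ji}$. Then
$$\Big|\prod_j(1-a_{ji})-e^{-a_i}\Big|\le\sum_ja_{ji}^2,\qquad \big|e^{\lambda_N-a_i}-(1+\lambda_N-a_i)\big|\le C\big(\sqrt{a_i}-\sqrt{\lambda_N}\big)^2.$$
Multiplying (7) by $e^{\lambda_N}$ and averaging over $i$ gives
$$\big|(1+\lambda_N)G\gamma_ng-\lambda_NG\langle g\rangle\big|\le\frac CnG\Big[\sum_{j,i}a_{ji}^2+\sum_i\big(\sqrt{a_i}-\sqrt{\lambda_N}\big)^2\Big]. \tag{8}$$

Since $\sum_ia_{ji}^2\le1\wedge(nh\hat p_j)^{-1}$, the first sum is at most $C(S+\Phi)$. For the second, note that $a_i=n^{-1}\sum_j\kappa_j(\omega_i)/r_j$. Minkowski's inequality gives
$$\sum_i\Big(\sqrt{a_i}-\sqrt{\lambda_N\Lambda(\omega_i)}\Big)^2\le\frac1n\sum_{i,j}\kappa_j(\omega_i)\big(r_j^{-1/2}-1\big)^2=\Phi.$$
Moreover, (5) gives
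$$G\gamma_n(\sqrt\Lambda-1)^2\le H/n+2\gamma\big((\Lambda-1)^2e^{|\Lambda-1|}\big).$$
By Lemmas 5.1 and 5.3, the right side of (8) has expectation $\preceq\rho^2$. Finally, Lemma 5.4 allows us to replace $\langle g\rangle$ by $P_NA_\theta g+\gamma_n(g-A_\theta^*A_\theta g)$. □

### 5.5. Truncation of the derivative

Fix a small $\varepsilon>0$ and put $M=N^\varepsilon/h$. Let $d(u)=\min_i|z-X_N^y(\theta,\omega_i)|$.

**Lemma 5.6.** *We have*
$$E_T\Gamma\langle|\psi|1_{|\psi|>M}\rangle\preceq\rho^2/h,\qquad (P\otimes\gamma^n)\big(1_T\,d^2\,1_{d>h\ell}\big)\preceq1/n.$$

*Proof.* For $\Gamma=G$, apply Lemma 5.2 to $F=M^{1-r}|\psi|^r$. The resulting bound is $\preceq MN^{-\varepsilon r}$, and $r$ is arbitrary.

For the two estimates under $\gamma^n$, we may replace $1_TP$ by $2\bar P_\theta$. Then $z=X_0+h\zeta$, where $X_i=X_N^y(\theta,\omega_i)$, $\omega_0$ is an additional path and $\zeta$ is standard normal. Put
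$$d_0=\min_{i\ge1}|X_i-X_0|,\qquad V=\max_{0\le i\le n}\big(|X_i|+|\partial_\theta X_i|\big).$$
Every moment of $V$ is $\preceq1$. The nearest neighbour distances of $X_0,\dots,X_n$ sum to at most $4V$. By exchangeability, $E[Vd_0]+E[d_0^2]\preceq1/n$. Since $d\le d_0+h|\zeta|$, the second estimate follows.

A path at distance $d+hx$ from $z$ has weight at most $e^{-x^2/2}$. So the paths with $x>\ell$ contribute less than any power of $1/N$ to the first expectation. For the other paths,
$$|\psi|\le Vd_0/h^2+V',\qquad V'=V(|\zeta|+\ell)/h,$$
and therefore $|\psi|1_{|\psi|>M}\le2Vd_0/h^2+2V'1_{V'>M/2}$. The expectation of this bound is $\preceq1/(nh^2)\le\rho^2/h$. □

## 6. Proof of Proposition 4.1

A subscript $0$ now stands for $\theta_0$, and $s_T=s1_T$.

### 6.1. Proof of Proposition 4.1 (i)

*Step 1. Dependence of the operators on $\theta$.* For bounded $f(u)$ and $g(\omega)$,
$$\|(A_\theta^*-A_0^*)f\|_{L^2(\gamma)}\le C\|f\|_\infty\frac{|t|}h,\qquad \|(A_\theta-A_0)g\|_{L^2(\bar P_\theta)}\le C\|g\|_\infty\frac{|t|}h. \tag{9}$$
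Indeed, as densities in $z$, the kernels $k_\theta$ and $k_0$ are at $L^1$ and Hellinger distance at most $|X_N^y(\theta)-X_N^y(\theta_0)|/h$. This gives the first bound. For the second, use
$$\bar p_\theta(A_\theta g-A_0g)=\gamma[(k_\theta-k_0)(g-A_0g)]$$
and the same identity with $\theta$ and $\theta_0$ exchanged. By the Cauchy–Schwarz inequality,
$$(\bar p_\theta+\bar p_0)(A_\theta g-A_0g)^2\le C\|g\|_\infty^2\,\gamma\big(\sqrt{k_\theta}-\sqrt{k_0}\big)^2,$$
and we integrate against $\mu(dy)dz$.

*Step 2. Expansion of the derivatives.* Write $\approx$ when the difference has $E_T\Gamma$-absolute mean $\preceq M\rho^2$. Let $\psi^M=\psi1_{|\psi|\le M}$. By (3) and the moment bounds on $\psi$,
$$\|\psi-\psi^M\|_{L^2(\nu_\theta)}\le N^{-2},\qquad \|\bar s_\theta-s_T\|_{L^2(\bar P_\theta)}\preceq\rho/h.$$
Apply Lemma 5.6, then Lemma 5.4 to $\psi^M/M$, and then (6) to $A_\theta^*(\psi^M-A_\theta\psi^M+s_T)/M$. As $A_\theta^*\psi=0$, the result is
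$$\langle\psi\rangle\approx P_N\bar s_\theta-(\gamma_n-\gamma)A_\theta^*s_T. \tag{10}$$

In the frozen case, (6) and (9) allow us to replace $A_\theta^*$ by $A_0^*$ in (10). We set $g_N=0$ in that case.

In the redrawn case, set
$$g_N=(1+\lambda_NA_0^*A_0)^{-1}\big(A_0^*s_T-\gamma A_0^*s_T\big).$$
Since $\lambda<1$, the Neumann series converges in the supremum norm. Thus $\|g_N\|_\infty\preceq1$ and $\gamma g_N=0$. By (9), the function $A_\theta^*s_T-g_N-\lambda_NA_\theta^*A_\theta g_N$ differs from a constant by $\preceq|t|/h$ in $L^2(\gamma)$. Hence (6) and Lemma 5.5 give
$$G(\gamma_n-\gamma)A_\theta^*s_T\approx G\gamma_n(g_N+\lambda_NA_\theta^*A_\theta g_N)\approx\lambda_NP_NA_\theta g_N.$$

In both cases put $w_\theta=(\bar s_\theta-\lambda_NA_\theta g_N)1_T$. By (4), we have proved
$$N^{-1}\partial_\theta\ln\tilde L\approx P_Nw_\theta,\qquad N^{-1}\partial_\theta\ln\hat L\approx P_Nw_\theta-(\gamma_n-\gamma)A_0^*s_T. \tag{11}$$

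*Step 3. The average over the data.* We have $\|w_\theta\|_\infty\preceq1$, and $\|w_\theta-w_0\|_{L^2(P)}\preceq\rho/h\le N^{-c}$ by (3) and (9). For bounded $f$, the mixing assumption gives
$$N\operatorname{Var}(P_Nf)\le C\sum_{l\ge1}\min\big(Pf^2,\ l^{-2}\|f\|_\infty^2\big)\le C\|f\|_{L^2(P)}\|f\|_\infty. \tag{12}$$
Hence $E|(P_N-P)(w_\theta-w_0)|\le N^{-1/2-c}$.

For every $y$, we have $\int\bar p_\theta(\bar s_\theta-\lambda_NA_\theta g_N)dz=0$. Estimating the integral over $T^c$ by the Cauchy–Schwarz inequality, we get
$$\int\Big|\int\bar p_\theta w_\theta\,dz\Big|\,\mu(dy)\preceq\frac1{Nh}. \tag{13}$$
So $Pw_\theta$ equals $P[(1-\bar p_\theta/p)w_0]$ up to an error $\preceq\rho^2/h$. By (3), $|(\bar p_\theta-\bar p_0)/p-ts|\preceq\rho^2$ on $T$. Set
$$b_N=P[(1-\bar p_0/p)w_0],\qquad I_N=P(sw_0).$$
Then $|b_N|\preceq\delta$, and
$$E\big|P_Nw_\theta-(P_N-P)w_0-b_N+tI_N\big|\preceq\rho^2/h+N^{-1/2-c}. \tag{14}$$

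*Step 4. Passage to the limit.* Consider the contractions $\mathcal A_Ng=(\bar p_0/p)^{1/2}A_0g$ from $L^2(\gamma)$ to $L^2(P)$. They satisfy
$$\mathcal A_N^*f=A_0^*\big((p/\bar p_0)^{1/2}f\big),\qquad \mathcal A_N^*\mathcal A_N=A_0^*A_0.$$
By (3), $\bar P_0\to P$ in Hellinger distance. By Assumption 2.1 (5), $A_0^*f\to A^*f$ in $L^2(\gamma)$ for bounded continuous $f$. Hence $\mathcal A_N^*\to A^*$ strongly, and $\mathcal A_N\to A$ weakly.

Let $\nu'$ be defined like $\nu_0$, with $X^y$ in place of $X_N^y$. The last condition in Assumption 2.1 (5) gives $\|\nu_0-\nu'\|_{TV}\to0$. For bounded $g$ and $f=A_0g$,
$$\|\mathcal A_Ng\|^2=\nu_0(2gf-f^2)=\nu'(2gf-f^2)+o(1)\le\|Ag\|^2+o(1).$$
For the inequality, condition on $(y,X^y,z)$, which replaces $g$ by $Ag(y,X^y)$. Therefore $\mathcal A_N\to A$ strongly.

It follows that $A_0^*s_T\to A^*s$ in $L^2(\gamma)$. Its mean $\bar P_0(s_T-\bar s_0)$ tends to zero. In the redrawn case, the Neumann series gives $g_N\to(1+\lambda A^*A)^{-1}A^*s$, and so
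$$w_0\to s-\lambda A(1+\lambda A^*A)^{-1}A^*s=w\quad\text{in }L^2(P).$$
In the frozen case, $w_0\to s$. Denote the limit by $w_*$ in either case. Then $I_N\to I_*>0$.

Let $f_N(y)=E[w_0(U_1)\mid Y_0=y]$. By (3) and (13), $\mu|f_N|\le N^{-c}$, and also $\|f_N\|_\infty\preceq1$. Thus $E[w_*(U_1)\mid Y_0]=0$, and (12) gives $\sqrt N(P_N-P)f_N\to0$ in $L^2$. The variables $(w_0-f_N-w_*)(U_j)$ are martingale differences whose variance tends to zero. Therefore
$$\sqrt N(P_N-P)w_0=\sqrt NP_Nw_*+o_P(1).$$
In the frozen case we also have $\sqrt N(\gamma_n-\gamma)A_0^*s_T=\sqrt N\gamma_nA^*s+o_P(1)$.

*Step 5. Integration.* Put $\theta_N=\theta_0+b_N/I_N$ and $\theta=\theta_N+v/\sqrt N$. On $\Theta_N$,
$$\frac{\sqrt N\rho^2}{h}\preceq N^{2\alpha-1/2}+N^{1/2+\alpha-2\beta}+|v|N^{\alpha-1/4}.$$
All three exponents are negative by Assumption 2.1 (6). Choose $\varepsilon$ small enough. Then (11), (14) and Step 4 give
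$$\partial_v\ln\mathcal L=D_N+o_P(1)-I_Nv+R_N(v),\qquad E_T\gamma^n|R_N(v)|\le N^{-c}(1+|v|),$$
where the term $o_P(1)$ does not depend on $v$.

The integral of $|R_N(v)|(1+|v|)^{-2}$ over the window has mean $O(N^{-c}\ln N)$. Hence $|\int_0^vR_N|\le o_P(1)(1+|v|)^2$ uniformly in $v$. Integrating in $v$ proves (i). □

### 6.2. Proof of Proposition 4.1 (ii)

We follow the classical testing argument of Le Cam and Schwartz. Let $L=\prod_jp(U_j)$.

*Lower bound at $\theta_0$.* Put $x_j=1_T(U_j)(\bar p_j/p_j-1)$. When all $U_j$ lie in $T$,
$$\ln\frac{\hat L(\theta_0)}L\ge\sum_j(x_j-x_j^2)+\sum_j\ln r_j.$$
By (3), $|x_j|\preceq\delta$, and $E[x_j\mid Y_{j-1}]$ has $L^1$ norm $\preceq N^{-2}$. So the first sum is $o_P(\sqrt N)$.

Keeping only the nearest path gives $\ln(1/r_j)\le\ln n+d(U_j)^2/(2h^2)$. We use this bound when $r_j<1/2$, and the bound $\ln r\ge r-1-C(1-\sqrt r)^2$ otherwise. Since $N(1-\gamma\Lambda)\le S$, we obtain
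$$\sum_j\ln r_j\ge N(\gamma_n-\gamma)\Lambda-S-C\ell^2\Phi-h^{-2}\sum_jd(U_j)^21_{d(U_j)>h\ell}.$$
By Lemmas 5.1, 5.3 and 5.6 at $t=0$, the right side has absolute mean $\preceq N\rho^2+h^{-2}\le N^{1/2-c}$. Hence, for each $c'>0$, we have $\hat L(\theta_0)\ge e^{-c'\sqrt N}L$ with probability tending to one. Integrating over the paths gives the same assertion for $\tilde L$.

*Upper bound off $\Theta_N$.* For $f\in C_c^1(\mathbb R^2)$, write $p_\theta f(y)=\int p_\theta f\,dz$, and similarly for $\bar p_\theta$ and $\hat p_\theta$. The map $\theta\mapsto P_\theta f$ is $C^2$, with derivative $P(sf)$ at $\theta_0$. By identifiability and compactness, there is a finite family of such $f$ with
$$\max_f|P_\theta f-Pf|\ge4c|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta.$$

The functions $(p_\theta f-pf)/(\theta-\theta_0)$ are bounded and Lipschitz in $\theta$, uniformly in $y$. They therefore satisfy a uniform law of large numbers. Moreover, $|\bar p_\theta f-p_\theta f|\le C\delta$, and the martingale $\sum_j(f(U_j)-pf(Y_{j-1}))$ is $O_P(\sqrt N)$. So there are events $\mathcal E_N$, depending only on the data and of probability tending to one, on which
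$$\max_f\Big|\frac1N\sum_j\big(f(U_j)-\bar p_\theta f(Y_{j-1})\big)\Big|\ge2cN^{-1/4}\qquad\text{for all }\theta\notin\Theta_N.$$

Now $E\gamma^n[1_{\mathcal E_N}\hat L(\theta)/L]=Q_\theta(\mathcal E_N)$. Under $Q_\theta$ the paths have law $\gamma^n$ and, given the paths, $Y$ is a chain with initial law $\mu$ and transition density $\hat p_\theta$. By Azuma's inequality,
$$Q_\theta\Big(\Big|\frac1N\sum_j\big(f(U_j)-\hat p_\theta f(Y_{j-1})\big)\Big|\ge cN^{-1/4}\Big)\le2e^{-c_1\sqrt N}.$$

Next, $(\hat p_\theta f-\bar p_\theta f)(y)=(\gamma_n-\gamma)F_y$, where $F_y=\int k_\theta f\,dz$. These functions are uniformly bounded, vanish for $y$ outside a fixed interval, and satisfy $|\partial_yF_y|\le C(1+|\partial_yX_N^y|)$. Divide the interval into pieces of length $1/N$. On each piece, the supremum and the infimum of $F_y$ have $\gamma$-means within $C/N$ of each other. Hoeffding's inequality, applied to both, gives
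$$\gamma^n\Big(\sup_y|(\gamma_n-\gamma)F_y|\ge cN^{-1/4}\Big)\le CNe^{-c_1\sqrt N}.$$

Thus $Q_\theta(\mathcal E_N)\le CNe^{-c_1\sqrt N}$, uniformly for $\theta\notin\Theta_N$. Integrate in $\theta$ and apply Markov's inequality. For both likelihoods,
$$\int_{\Theta\setminus\Theta_N}\mathcal L\,d\theta\le e^{-c_1\sqrt N/2}L$$
with probability tending to one. The lower bound with $c'=c_1/4$ completes the proof. □

## 7. Appendix: Non-degeneracy for Diffusions

We prove the last assertion of Theorem 3.1. Write $b=b(\theta_0,\cdot)$, and suppose that $A^*s=0$.

### 7.1. Affine drift

In this case $b'=-a$ for some $a>0$. The innovation $\xi=\int_0^\Delta e^{-a(\Delta-r)}dW_r$ is a function of the path alone, and also a function of $U_1$. Hence $E[s(U_1)e^{x\xi}]=0$ for all real $x$.

Let $\dot b=\partial_\theta b(\theta_0,\cdot)$. By Girsanov's theorem, $s(U_1)=E[\int_0^\Delta\dot b(X_r)dW_r\mid U_1]$. The Cameron–Martin formula then gives
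$$\int_0^\Delta e^{-a(\Delta-r)}\,\Upsilon\big(x\operatorname{Cov}(X_r,\xi)\big)\,dr=0,\qquad \Upsilon(x)=\int\dot b(y+x)\,\mu(dy).$$
Since $\mu$ is Gaussian, $\Upsilon$ is entire. The covariances are positive for $r>0$, so all Taylor coefficients of $\Upsilon$ vanish. Gaussian convolution is injective, so $\dot b=0$. This contradicts $I>0$.

### 7.2. Non-affine drift

Solve $X_r^y=y+\int_0^rb(X_v^y)dv+\omega(r)$ for every continuous $\omega$ with $\omega(0)=0$. The functional $A^*s$ is continuous in $\omega$, so it vanishes for all such paths.

Let $\mathcal V$ be the space of smooth complex functions $f$, with all derivatives of polynomial growth, such that
$$\int\partial_zs(y,X_\Delta^y)\,e^{\int_r^\Delta b'(X_v^y)dv}f(X_r^y)\,\mu(dy)=0\qquad\text{for all }\omega\text{ and all }r\in(0,\Delta). \tag{15}$$
This space has three properties.

- It contains $1$, as we see by differentiating $A^*s=0$ with respect to $\omega$.
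- It is translation invariant, as we see by adding to $\omega$ a spike at time $r$ whose width tends to zero. Hence it is stable under differentiation and under convolution with Schwartz functions $\phi$.
- It is stable under $f\mapsto[b,f]=bf'-b'f$, as we see by differentiating (15) in $r$ for smooth $\omega$. By translation invariance, it is also stable under $f\mapsto[b*\phi,f]$.

In particular, $b'=-[b,1]\in\mathcal V$.

Since $I>0$ and $E[s(U_1)\mid Y_0]=0$, the function $\partial_zs$ is nonzero at some point. Choose $\omega$ so that the graph of $y\mapsto X_\Delta^y$ passes through this point, and fix $r$. The map $y\mapsto X_r^y$ is a bi-Lipschitz bijection. So the left side of (15) is $\int f\,d\varpi$ for a nonzero signed measure $\varpi$ with Gaussian tails. The Fourier transform of $\varpi$ is a nonzero entire function.

The measure $\varpi$ annihilates all translates of $b'$. Hence the Fourier transform of $b'$ has discrete support. As $b'$ is bounded and not constant, this support contains a point $\xi\ne0$. Isolating this point by a convolution gives $e^{\mathrm i\xi x}\in\mathcal V$.

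Isolating the origin in the same way gives $\phi$ with $\int\phi=1$ such that $b*\phi$ is affine. Its slope is nonzero, because $b-b*\phi$ is bounded and $xb(x)\le C-cx^2$. Repeated brackets with $b*\phi$ now show that $x^le^{\mathrm i\xi x}\in\mathcal V$ for every $l\ge0$. The Fourier transform of $\varpi$ therefore has a zero of infinite order, which is a contradiction. □
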